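# Polynomial integrality gaps for arc-based formulations of proportional symbol maps

Claude

*Autonomous unpublished manuscript*

**Highlights**

- The arc model for Max-Total has a polynomial integrality gap, even with clique inequalities and both known lifting heuristics.
- The examples use true arc lengths and disks of nearly equal radii.
- Polynomial gaps survive $n^{\Omega(1)}$ Sherali–Adams rounds and every fixed level of the Lasserre hierarchy.
- Branching on arc variables needs $2^{n^{\Omega(1)}}$ nodes even to prove an approximate bound.
- Exact linear descriptions of the stacking polytope have worst-case size $2^{\Theta(n)}$.

*MSC:* 90C10, 90C22, 90C57, 52B12

*Keywords:* Integer linear programming, Integrality gap, Symbol maps, Lift-and-project, Extended formulations

**Abstract**

The Max-Total problem asks for a drawing of $n$ opaque disks that maximizes the visible length of their boundaries. Cano, de Souza, de Rezende and Yunes solve it with an arc-based model, strengthened by clique and lifted cycle inequalities, whose linear relaxation is almost exact on their benchmarks. For infinitely many $n$, we construct disks of nearly equal radii on which this relaxation exceeds the optimum by a factor of at least $n^{1/50}/2$. After $\rho$ Sherali–Adams rounds, the factor is still at least $n^{1/50}/(\rho+2)$. A branch-and-cut algorithm that uses these cuts and branches on arc variables needs $2^{n^{1/8}}$ nodes to bring it below $n^{1/100}/2$. For every fixed $\rho\ge2$, a second family has gap $n^{\Omega(1/\log\rho)}$ at level $\rho$ of the Lasserre hierarchy. These results hold for both stacking and physically realizable drawings. We also show that the worst-case extension complexity of the polytope of stacking drawings is $2^{\Theta(n)}$.

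## 1. Introduction

A proportional symbol map displays a quantity measured at each of several places by a disk whose size reflects that quantity. Where disks overlap, a reader must recover their sizes from the pieces of boundary that remain in sight. Integer programming has been very successful at finding the drawings that show the most boundary. We study how much of this success can be turned into a guarantee.

### 1.1. Problem description

Let $S$ be a set of $n$ distinct disks. The intersection points of their boundaries divide those boundaries into *arcs*, and a circle that meets no other counts as one arc. A *stacking drawing* is a total order on $S$, which we list from top to bottom. An arc is *visible* if its disk precedes every disk that contains the arc in its interior. The *Max-Total* problem asks for a drawing with the largest total visible length, which we denote by $\mathrm{OPT}$.

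A *physically realizable drawing* only requires an order on the disks containing each face of the arrangement, with any two of these orders agreeing on their common disks. The two types of drawings coincide when one face lies in every disk. We call $S$ an *$\varepsilon$-instance* if its disks have a common interior point and all radii lie in $[1-\varepsilon,1+\varepsilon]$. All our gap examples are of this kind, so they apply to both types.

### 1.2. Related work

Cabello et al. [1] introduce these problems. Kunigami et al. [2,3] formulate them with arc variables and ordering variables, and identify several families of facets. Cano et al. [4] remove the ordering variables and show that, for stacking drawings, their *arc model* is a projection of the earlier one. They strengthen its cycle inequalities with two lifting heuristics. For Max-Total, they report root gaps of at most $0.26\%$, and they suggest further inequalities and branching rules as directions for research.

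The closest lower bound is due to Nivasch et al. [5]. They prove that $\mathrm{OPT}=O(n^{2/3})$ for unit disks centered on a sufficiently contracted square grid. The vector with all entries $1/2$ satisfies the cycle inequalities, so these inequalities alone have gap $\Omega(n^{1/3})$. However, that vector violates every clique inequality on three or more arcs, and the argument does not apply to the strengthened model.

For other problems, much is known about lift-and-project hierarchies [6–8], branch-and-bound trees [9] and extended formulations [10,11]. We use two results from this literature, stated below as Theorems 8 and 10.

### 1.3. Our contribution

We prove that the strengthened arc model has a gap that is polynomial in $n$. The gap persists if we add every inequality valid for the stable set polytope of the conflict graph, together with every valid packing inequality with integer data and bounded right-hand side. It also survives lift-and-project methods and branching, within the limits given in Theorems 6, 7 and 9. To our knowledge, these are the first polynomial lower bounds for these methods on symbol maps.

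Amplifying a gap by graph products is a familiar idea (see, e.g., [12]). The obstacle here is that the objective is dictated by the geometry. The arcs that encode a product shrink at each step, and soon make up a vanishing fraction of the boundary. We must therefore prevent every drawing from gaining much on the rest. We do so by replacing each disk with a long sequence of nested disks, and arranging for different sequences to overlap heavily away from the encoding arcs. Two ideas are adapted from [5]: passing to a limit of almost coincident disks, and charging visible length to the growth of a monotone quantity.

Section 2 describes the relaxations and Section 3 gives the geometric construction. Sections 4 and 5 apply it to linear and semidefinite relaxations, respectively. Section 6 deals with exact extended formulations, and Section 7 concludes the paper.

## 2. Integer linear programming model

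We follow the notation of [4]. Let $R$ be the set of arcs. An arc $r$ has length $\ell_r$, bounds the disk $d_r$, and lies in the interior of the disks in $S_r$. The objective is to maximize $\sum_r\ell_rx_r$, and we write $x(Z)=\sum_{r\in Z}x_r$. Let $P$ be the convex hull of the incidence vectors of the sets of arcs that can be visible simultaneously in a stacking drawing.

### 2.1. Inequalities of the arc model

The multigraph $G_O$ has the disks as vertices, and an edge from $d_r$ to each member of $S_r$ for every arc $r$. For a directed cycle $C$ of $G_O$, let $R_C$ be the set of $|C|$ arcs that produce its edges. Arcs $r$ and $s$ *block* each other if $d_r\in S_s$ and $d_s\in S_r$. The *conflict graph* $G_R$ has vertex set $R$ and these pairs as edges. Besides $0\le x\le1$, the model uses

$$x(R_C)\le|C|-1\qquad\text{for each directed cycle }C\text{ of }G_O,\tag{1}$$

$$x(K)\le1\qquad\text{for each clique }K\text{ of }G_R,\tag{2}$$

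$$x_s\le x_r\qquad\text{whenever }d_r=d_s\text{ and }S_r\subseteq S_s.\tag{3}$$

Inequalities (3) are not valid for $P$, but they hold for every optimal solution. They include the vertex inequalities of [4, Section 4].

Let $B_C^r$ be the set of arcs of $R_C$ blocked by $r$. The first lifting heuristic of [4] takes a clique $K\subseteq R\setminus R_C$ whose members satisfy $|B_C^r|\ge2$, and produces the valid inequality

$$x(R_C)+\sum_{r\in K}(|B_C^r|-1)x_r\le|C|-1.\tag{4}$$

The second heuristic produces valid inequalities of the form

$$\sum_{s\in R_C}\bigl(x_s+x(K_s)\bigr)\le|C|-1.\tag{5}$$

Here $K_s\subseteq R\setminus R_C$, each $K_s\cup\{s\}$ is a clique, and every arc of every $K_s$ blocks some $s^*\in R_C$ with $K_{s^*}=\emptyset$. In the terminology of [4], $K_s$ consists of the arcs whose compensating set contains $s$, and $s^*$ belongs to the hitting set.

We denote by $Q$ the set of points of $[0,1]^R$ that satisfy all inequalities (1)–(5).

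### 2.2. Stronger relaxations

For an integer $k\ge2$, consider the inequalities $\alpha x\le\alpha_0$ that are valid for $P$, have non-negative integer data, and meet at least one of the following conditions:

1. $\alpha_0\le k$;
2. $\alpha x\le\alpha_0+k-1$ holds for the incidence vector of every stable set of $G_R$.

Let $Q_k$ be the set of points of $[0,1]^R$ that satisfy (3) and all these inequalities. A stable set violates (1), (2), (4) and (5) by at most one unit, so $Q_k\subseteq Q$.

Both hierarchies apply to a system of inequalities $g(x)\ge0$ that includes the bounds $0\le x\le1$. They maximize $E(\sum_r\ell_rx_r)$ over linear functionals $E$ on the functions $\{0,1\}^R\to\mathbb R$ with $E(1)=1$.

- Level $\rho$ of the *Sherali–Adams* hierarchy [6] requires $E(g\pi)\ge0$ for every product $\pi$ of at most $\rho$ factors of the form $x_r$ or $1-x_r$. Level $0$ is the linear relaxation itself.
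- Level $\rho$ of the *Lasserre* hierarchy [7] requires $E(p^2)\ge0$ and $E(gp^2)\ge0$ for every polynomial $p$ of degree at most $\rho$.

## 3. Construction of the instances

We first work with *quadratics*, meaning real polynomials of degree at most two, and convert them into disks in Section 3.3. Given a total order on a family of quadratics, the visible set of a member $f$ is

$$V(f)=\{t\in\mathbb R: f(t)>f'(t)\text{ for every }f'\text{ that precedes }f\}.$$

We measure such sets with $d\mu=2\,dt/(1+t^2)$, which equals $d\theta$ under the substitution $t=\tan(\theta/2)$.

### 3.1. Patterns

A *pattern* consists of a finite set $I$ with $|I|\ge2$, a quadratic $g_i$ and a point $\tau_i\in[-1,1]$ for each $i\in I$, and positive integers $A\ge10$, $B$, $T$ and $h$, subject to (6)–(8) below. Put

$$W=[-5/4,5/4],\qquad W_i=\tau_i+W/A\subseteq W,\qquad e_i(t)=1+(t-\tau_i)^2.$$

We require, for all distinct $i,i'\in I$,

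$$e_i+e_{i'}<|g_{i'}-g_i|<h-e_i-e_{i'}\qquad\text{on }W_i,\tag{6}$$

$$|g_i(t)|+e_i(t)+hT/2\le B(A^2+t^2)\qquad\text{for all }t\in\mathbb R.\tag{7}$$

Let $D$ be the digraph on $I$ with $i\to i'$ if $g_{i'}>g_i$ on $W_i$. A set of vertices is *acyclic* if it induces an acyclic subgraph. Let $\nu$ be the largest size of an acyclic set of $D$. The last requirement is

$$\nu T\ge AB.\tag{8}$$

Fix a pattern and a depth $L\ge1$, and set

$$N=|I|T,\qquad M=\lceil N^4/B^3\rceil^L,\qquad n=N^LM.$$

Throughout this section, implicit constants depend only on the pattern.

We define families $\mathcal F_0,\dots,\mathcal F_L$ of quadratics, each carrying a digraph. The family $\mathcal F_0$ consists of $\kappa(1+t^2)/M$ for $\kappa=1,\dots,M$, with an edge from each member to every larger one. For $j\ge1$, the family $\mathcal F_j$ is the union of $N$ *blocks*, indexed by a *layer* $a\in\{1,\dots,T\}$ and an element $i\in I$. Block $(a,i)$ is the copy of $\mathcal F_{j-1}$ formed by

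$$h(a-T/2)+g_i(t)+\frac{f\bigl(A(t-\tau_i)\bigr)}{A^2B},\qquad f\in\mathcal F_{j-1}.\tag{9}$$

Each block inherits the edges of $\mathcal F_{j-1}$. In addition, we include all edges from block $(a,i)$ to block $(a',i')$ if $a<a'$, or if $a=a'$ and $i\to i'$ in $D$. We denote the digraph on $\mathcal F_L$ by $\Gamma$. The $N^j$ copies of $\mathcal F_0$ in $\mathcal F_j$ are called *pencils*.

**Proposition 1.** *There is a constant $c>0$ such that the following hold in every $\mathcal F_j$.*

1. *Every member satisfies $|f(t)|\le B(A^2+t^2)$.*
2. *Let $f$ lie in block $(a,i)$ and $f'$ in another block. On $W_i$, we have $f'-f\ge c$ if $f\to f'$, and $f'-f\le-c$ otherwise.*
3. *Every $f$ has an interval in $W$, of length $\frac52A^{-j}$, on which only out-neighbors of $f$ exceed $f$.*
4. *Consecutive members of the pencil of $f$ differ by*
$$\sigma_f(t)=\frac{(t-u)^2+A^{-2j}}{B^jM}$$
*for some $u$ with $|u|\le10/9$. If $f$ lies in block $(a,i)$, then $|u-\tau_i|\le10/(9A)$.*

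**Proof.** We use induction on $j$, the case $j=0$ being immediate. By item 1 for $\mathcal F_{j-1}$, the last term of (9) has absolute value at most $e_i$. Item 1 for $\mathcal F_j$ then follows from (7).

For blocks in the same layer, item 2 follows from the first inequality of (6). For different layers it follows from the second, noting that (6) also gives $2e_i<h$ on $W_i$. These finitely many strict inequalities on compact intervals provide the constant $c$.

Item 3 follows from item 2 and the induction hypothesis inside the block of $f$. Finally, (9) replaces $u$ by $\tau_i+u/A$, which gives item 4. □

### 3.2. An upper bound for all orders

For a quadratic $q$, let $\|q\|=\sup_t|q(t)|/(1+t^2)$.

**Proposition 2.** *For $q\ne0$ and $\delta>0$,*
$$\mu\{t:|q(t)|\le\delta(1+t^2)\}=O\bigl(\sqrt{\delta/\|q\|}\bigr).$$

**Proof.** With $t=\tan(\theta/2)$, we can write $q(t)/(1+t^2)=c_0+c_1\cos(\theta-\theta_0)$, where $c_1\ge0$ and $\|q\|=|c_0|+c_1$. We may assume that $\delta<\|q\|/3$ and that the set is non-empty. Then $|c_0|\le c_1+\delta$, so $c_1\ge\|q\|/3$. Hence $\cos(\theta-\theta_0)$ is confined to an interval of length at most $6\delta/\|q\|$. Within one period, the preimage under the cosine of an interval of length $\lambda$ has measure $O(\sqrt\lambda)$. □

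**Proposition 3.** *Every total order on $\mathcal F_L$ satisfies*
$$\sum_f\mu(V(f))=O\bigl(L(\nu T/A)^LM\bigr).$$

**Proof.** For an order on any $\mathcal F_j$, define

$$V^*(f)=\{t:f(t)\ge f'(t)+\sigma_f(t)\text{ for every }f'\text{ that precedes }f\}\subseteq V(f).$$

We bound the sets $V^*(f)$ and $V(f)\setminus V^*(f)$ separately.

*The sets $V^*(f)$.* Let $j\ge1$, and write $i(f)=i$ when $f$ lies in block $(a,i)$ of $\mathcal F_j$. Let $u$ be as in Proposition 1. If $t\notin W_{i(f)}$, then $|t-u|\ge5/(36A)$. If also $t\notin W$, then $|t-u|\ge|t|/9$. Consequently,

$$\sigma_f(t)=\Omega\Bigl(\frac{1+t^2}{B^jM}\Bigr)\qquad\text{for }t\notin W_{i(f)}.$$

Fix $t$, and list in the given order the members $f$ with $t\in V^*(f)\setminus W_{i(f)}$. Their values at $t$ increase by at least this amount at each step, and they all lie in an interval of length $O(1+t^2)$. Thus,

$$\bigl|\{f\in\mathcal F_j:t\in V^*(f)\setminus W_{i(f)}\}\bigr|=O(B^jM)\qquad\text{for every }t.\tag{10}$$

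Let $U_j$ be the maximum, over all orders on $\mathcal F_j$, of the total Lebesgue measure of the sets $V^*(f)\cap W$. Clearly $U_0\le\frac52M$. Call block $(a,i)$ *active* if one of its members is visible at some point of $W_i$.

Suppose that $(a,i)$ is active and $i\to i'$. By Proposition 1, its visible member precedes all of block $(a,i')$. In particular, the first member of $(a,i)$ precedes the first member of $(a,i')$. The active blocks of a layer therefore form an acyclic set of $D$, and at most $\nu T$ blocks are active in total.

Restricting the order to one block can only enlarge the sets $V^*(f)$. Hence an active block $(a,i)$ contributes at most $U_{j-1}/A$ inside $W_i$. Together with (10), this gives

$$U_j\le\frac{\nu T}{A}\,U_{j-1}+O(B^jM).$$

By (8), $U_L=O(L(\nu T/A)^LM)$. The density of $\mu$ is at most $2$, and (10) bounds the contribution from outside $W$ by $O(B^LM)$. So $\sum_f\mu(V^*(f))$ satisfies the required bound.

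*The remaining points.* Fix $f\in\mathcal F_L$. From each other pencil that has a member preceding $f$, select the largest such member. If $t\in V(f)\setminus V^*(f)$, some earlier $f'$ satisfies

$$0<f(t)-f'(t)<\sigma_f(t)=O\Bigl(\frac{1+t^2}{B^LM}\Bigr).\tag{11}$$

This $f'$ is not in the pencil of $f$, where differences are integer multiples of $\sigma_f$. Since $t\in V(f)$, we may replace $f'$ by the selected member of its pencil.

Suppose that the smallest copy containing both $f$ and $f'$ is a copy of $\mathcal F_j$. At most $N^j$ selected members correspond to this $j$. Each application of (9) divides differences by $A^2B$ and maps $W$ into $W$, so Proposition 1 gives $\|f-f'\|=\Omega((A^2B)^{j-L})$. By (8), $A\sqrt B\le N$. Proposition 2 now shows that (11) holds on a set of measure $O(N^{L-j}(B^LM)^{-1/2})$.

Summing over the selected members, over $j$, and over the $N^LM$ choices of $f$, we obtain

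$$\sum_f\mu\bigl(V(f)\setminus V^*(f)\bigr)=O\bigl(LN^{2L}M^{1/2}B^{-L/2}\bigr).$$

This is $O(LB^LM)$ by the choice of $M$, and (8) completes the proof. □

### 3.3. From quadratics to disks

When disks are indexed by $\mathcal F_L$, we identify each disk with its quadratic. An arc $r$ is *marked* if every disk in $S_r$ is an out-neighbor of $d_r$ in $\Gamma$.

**Theorem 4.** *For every pattern, every $L\ge1$ and every $\varepsilon>0$, there is an $\varepsilon$-instance indexed by $\mathcal F_L$ such that the marked arcs of each disk have total length at least $A^{-L}$, and*
$$\mathrm{OPT}=O\bigl(L(\nu T/A)^LM\bigr).$$

**Proof.** Let $v=(\cos\theta,\sin\theta)$ and $t=\tan(\theta/2)$. Write $f(t)/(1+t^2)=b_f+c_f\cdot v$, with $b_f\in\mathbb R$ and $c_f\in\mathbb R^2$. For small $\eta>0$, give the disk of $f$ center $\eta c_f$ and radius $1+\eta b_f$. Its boundary point in direction $v$ is interior to the disk of $f'$ exactly when

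$$|\eta(c_f-c_{f'})+(1+\eta b_f)v|^2-(1+\eta b_{f'})^2<0.$$

The left-hand side, divided by $2\eta$, tends to $(f(t)-f'(t))/(1+t^2)$ as $\eta\to0$. Distinct quadratics agree at no more than two points. By bounded convergence, the visible length of each of the finitely many orders therefore tends to $\sum_f\mu(V(f))$, which Proposition 3 bounds.

Likewise, the marked length of $f$ tends to at least the measure of the interval in item 3 of Proposition 1. The density of $\mu$ exceeds $2/3$ on $W$, so this measure exceeds $A^{-L}$. It remains to take $\eta$ sufficiently small. □

For a set $X$ of disks, let $\chi^X$ be the incidence vector of their marked arcs. Three facts follow from the definition.

- If $X$ is acyclic in $\Gamma$, then $\chi^X\in P$, because we can stack $X$ on top in topological order.
- If two marked arcs block each other, their disks form a 2-cycle of $\Gamma$.
- Every non-negative combination of the vectors $\chi^{\{f\}}$ satisfies (3).

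## 4. Linear relaxations

Take $I=\{-1,0,1\}$, $\tau_i=i$, $(A,B,T,h)=(10,20,100,36)$ and

$$g_{-1}=-6+16t(1+t),\qquad g_0=0,\qquad g_1=6+16t(1-t).$$

We check that this is a pattern. On $W_0\cup W_1$ we have $-9/64\le t(1-t)\le7/64$. Hence $3.75\le g_1-g_0\le7.75$ there, while $e_0+e_1=3-2t(1-t)<3.3$. Replacing $t$ by $-t$ gives the same bounds for $g_0-g_{-1}$ and $e_{-1}+e_0$ on $W_{-1}\cup W_0$. On $W_1\cup W_{-1}$,

$$12.5\le g_{-1}-g_1=32t^2-12\le28.5,\qquad e_1+e_{-1}=4+2t^2<6.6.$$

Thus (6) holds, and $D$ is the directed triangle $-1\to0\to1\to-1$. The left-hand side of (7) is at most $17t^2+18|t|+1808\le20(100+t^2)$. Finally, $\nu=2$, so (8) holds with equality.

In this section we use the instances that Theorem 4 provides for this pattern. They satisfy

$$n=300^LM=(303\,750\,000)^L,\qquad\mathrm{OPT}=O(L\,20^LM).\tag{12}$$

The digraph $\Gamma$ is now a tournament, so the marked arcs form a stable set of $G_R$.

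**Proposition 5.** *Let $X$ and $Y$ be disjoint sets of disks such that $X\cup Y'$ is acyclic for every acyclic $Y'\subseteq Y$. Then $\chi^X+\lambda\chi^Y\in Q_k$ for all $k\ge2$ and $0\le\lambda\le1/k$.*

**Proof.** We first claim that, if $\mathcal F_j$ carries non-negative integer weights and its heaviest acyclic set has weight $\omega$, then its total weight is at most $\omega^2$. This is clear for $j=0$.

For $j\ge1$, let $\omega_1\ge\omega_2\ge\omega_3$ be the corresponding values for the three blocks of a layer. By induction, the layer weighs at most $\omega_1^2+\omega_2^2+\omega_3^2\le(\omega_1+\omega_2)^2$. It contains an acyclic set of weight $\omega_1+\omega_2$, and the union of these sets over all layers is acyclic. The claim follows by summing over the layers.

Now let $\alpha x\le\alpha_0$ be one of the valid inequalities that define $Q_k$, and put $\beta=\alpha_0-\alpha\chi^X$. This is a non-negative integer. Give each $f\in Y$ weight $\alpha\chi^{\{f\}}$, and all other disks weight zero. By validity, every acyclic set weighs at most $\beta$. Hence $\alpha\chi^Y\le\beta^2$.

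If $\alpha_0\le k$, this gives $\alpha\chi^Y\le k\beta$. Otherwise, since $\chi^{X\cup Y}$ describes a stable set, we have $\alpha\chi^Y\le\min\{\beta^2,\beta+k-1\}\le k\beta$. In both cases, $\alpha(\chi^X+\lambda\chi^Y)\le\alpha_0$. The bounds and inequalities (3) also hold. □

### 4.1. Integrality gap

**Theorem 6.** *For every $\varepsilon>0$ and infinitely many $n$, there is an $\varepsilon$-instance with $n$ disks such that, for all $k\ge2$ and $\rho\ge0$, level $\rho$ of the Sherali–Adams hierarchy over $Q_k$ has value at least*
$$\frac{n^{1/50}}{k+\rho}\,\mathrm{OPT}.$$
*In particular, the integrality gap of $Q$ on this instance is at least $n^{1/50}/2$.*

**Proof.** Let $\lambda=1/(k+\rho)$, and define

$$E(p)=p(0)+\lambda\sum_f\bigl(p(\chi^{\{f\}})-p(0)\bigr).$$

Consider an inequality $g\ge0$ of $Q_k$ and a product $\pi$ of at most $\rho$ factors. If $\pi$ has a factor $x_r$, then $\pi(0)=0$. In this case $E(g\pi)\ge0$, because every $\chi^{\{f\}}$ belongs to $Q_k$.

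Otherwise, let $Y=\{f:\pi(\chi^{\{f\}})=1\}$ and $z=n-|Y|$. Each factor $1-x_r$ excludes at most one disk, so $z\le\rho$. Since $g$ is affine,

$$E(g\pi)=(1-\lambda z)\,g\Bigl(\frac{\chi^Y}{k+\rho-z}\Bigr),$$

which is non-negative by Proposition 5. Thus $E$ is feasible.

Its value is at least $\lambda n10^{-L}=\lambda30^LM$. By (12), this is $\lambda\,\Omega((3/2)^L/L)\cdot\mathrm{OPT}$. Since $(3/2)^{50}>6\cdot10^8$, the result holds for all sufficiently large $L$. □

### 4.2. Size of the enumeration tree

A *branching tree* is a binary tree in which each internal node splits into the cases $x_r=0$ and $x_r=1$ for some arc $r$. The *$Q_k$-bound* of a leaf is the maximum of the objective over the points of $Q_k$ that satisfy the equations on its path. Thus, every cut of Section 2 is available at every node.

**Theorem 7.** *For every $\varepsilon>0$, infinitely many of the instances in Theorem 6 have the following property. For every $k\ge2$, each branching tree with fewer than $2^{n^{1/8}}$ leaves has a leaf whose $Q_k$-bound is at least $n^{1/100}\,\mathrm{OPT}/k$.*

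**Proof.** Let $L$ be large and even. Starting from $\mathcal F_L$, descend $L/2$ times, entering only blocks $(a,i)$ with $i\in\{0,1\}$. This reaches $m=200^{L/2}$ copies of $\mathcal F_{L/2}$, which we call *units*. Each unit has $300^{L/2}M$ disks. Any union of acyclic sets, one from each unit, is acyclic. Moreover, $m/2\ge n^{1/8}$ for large $L$, because $200^4=1.6\cdot10^9$.

Choose one disk from each unit, uniformly and independently, and follow the incidence vector of their marked arcs down the tree. Some leaf is reached with probability greater than $2^{-m/2}$. Each variable depends on the choice in at most one unit. The choices that reach this leaf therefore form a product $Y_1\times\dots\times Y_m$.

Call unit $u$ *open* if $Y_u$ contains more than half of its disks. By the probability bound, more than $m/2$ units are open. Let $Y$ be the union of their sets $Y_u$, and let $X$ contain one disk of $Y_u$ for each other unit. By Proposition 5, the point $x=\chi^X+\chi^Y/k$ belongs to $Q_k$.

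We check the equations of the leaf. Suppose that $x_r$ is fixed on its path. If $r$ is marked and $d_r\in Y_u$ for some $u$, then the variable is fixed to $1$ and $Y_u=\{d_r\}$. This unit is not open, so $d_r\in X$ and $x_r=1$. In all other cases, the variable is fixed to $0$ and $x_r=0$.

Finally, the value of $x$ is at least

$$\frac1k\cdot\frac m2\cdot\frac{300^{L/2}M}{2}\cdot10^{-L}=\frac{(3/2)^{L/2}\,20^LM}{4k}.$$

By (12), this is at least $n^{1/100}\,\mathrm{OPT}/k$ for large $L$. □

## 5. Semidefinite relaxations

For the Lasserre hierarchy, we replace the triangle by a pattern that encodes a system of parity equations. The transfer of the solution along the reduction follows the approach of [8,14].

**Theorem 8** (Grigoriev [13], Schoenebeck [14])**.** *There are an integer $\Delta$ and a constant $\gamma>0$ with the following property. Choose $\Delta m$ equations modulo $2$ on $m$ variables independently and uniformly, each involving three variables. With probability tending to $1$:*

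1. *no assignment satisfies more than $3\Delta m/4$ equations;*
2. *some linear functional $E_0$ on the functions $\{0,1\}^m\to\mathbb R$ has $E_0(1)=1$, has $E_0(p^2)\ge0$ whenever $\deg p\le\gamma m$, and takes the value $1$ on the indicator of each equation.*

**Theorem 9.** *There is an absolute constant $c>0$ such that, for every $\rho\ge2$ and $\varepsilon>0$, and for infinitely many $n$, some $\varepsilon$-instance with $n$ disks has value at least $n^{c/\log\rho}\,\mathrm{OPT}$ at level $\rho$ of the Lasserre hierarchy over $Q$.*

**Proof.** *The graph.* Take $m=O(\rho)$ sufficiently large, with $\gamma m\ge3(\rho+3)$. The expected number of pairs of equations that share a variable is $O(m)$. By Markov's inequality, we can fix a system that satisfies both items of Theorem 8 and has $O(m)$ such pairs.

Let $H$ be its graph in the sense of [15]. A vertex is an equation together with one of its four satisfying local assignments, and two vertices are adjacent if they disagree on a variable. Number the vertices $1,\dots,p$ and the edges $1,\dots,q$. Then $p,q=O(m)$, and every stable set of $H$ has at most $3\Delta m/4$ vertices.

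*The pattern.* Write $z=(p+1)t$. The set $I$ has an element for each vertex $v$, and two elements $(e,v)$ and $(e,w)$ for each edge $e$ with ends $v<w$. Their quadratics are

$$g_v=50p(q+1)\bigl(1-16(z-v)^2\bigr),$$

$$g_{(e,v)}=50pe+10(2z-v-w),\qquad g_{(e,w)}=50pe-10(2z-v-w),$$

and their points $\tau_i$ are given by $z=v+1/4$, $z=v$ and $z=w$, respectively.

At all these points, both lines of edge $e$ are within $20p$ of $50pe$. The quadratic $g_v$ is above all lines at $z=v$, vanishes at $z=v+1/4$, and is less than $-10$ at the other points. It follows that $|g_{i'}(\tau_i)-g_i(\tau_i)|\ge10$ whenever $i\ne i'$.

Choose an integer $B=m^{O(1)}$ such that $|g_i|+e_i\le B(1+t^2)$ for all $i$ and $t$. Put $A=10B$, $T=10B^2$ and $h=6B$. On $W$, the derivative of each $g_i$ has absolute value at most $5B$, so $g_{i'}-g_i$ stays within $5/4$ of its value at $\tau_i$ throughout $W_i$. On $W_i$ we also have $e_i+e_{i'}<7$ and $1+t^2<3$. This proves (6), and (7) and (8) are immediate.

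In $D$, each element $v$ points to all the edge elements. The element $(e,v)$ points to $v$, to the other element of edge $e$, and to the elements of all later edges. The 2-cycles of $D$ thus form the paths

$$v\;-\;(e,v)\;-\;(e,w)\;-\;w,$$

which is Poljak's double subdivision [16] of $H$. A set without 2-cycles is acyclic, as we see by listing its vertex elements first and then its edge elements by increasing $e$. By induction, every set without 2-cycles in $\Gamma$ is acyclic as well.

Consider an acyclic set of $D$ whose vertex elements form a set $Z$ spanning $q'$ edges of $H$. It has at most $|Z|+q-q'$ elements, and $Z$ contains a stable set of size at least $|Z|-q'$. Hence $\nu\le3\Delta m/4+q$. With $\beta=\Delta m+q$, we obtain $\beta/\nu\ge1+\delta$ for an absolute constant $\delta>0$.

*The functional.* For $\xi\in\{0,1\}^m$, let $y_v(\xi)$ indicate that $\xi$ extends the local assignment $v$. For an edge $e$ with ends $v<w$, put $y_{(e,v)}=y_w$ and $y_{(e,w)}=1-y_w$. These functions have degree at most three. Moreover, $y_iy_{i'}=0$ for every 2-cycle of $D$, and $\sum_iE_0(y_i)=\beta$.

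Take the instance of Theorem 4. Introduce a separate vector $\xi$ for each layer of each copy of $\mathcal F_j$ in $\mathcal F_L$, for $1\le j\le L$. A disk $f$ lies in $L$ nested blocks. Let $y_f$ be the product of the corresponding functions $y_i$, each evaluated at the vector of its layer. Substitute $x_r=y_{d_r}$ for marked arcs and $x_r=0$ for the others.

Define $E$ by making this substitution and applying the tensor product of the copies of $E_0$. Tensor products of positive semidefinite forms are positive semidefinite, and each $x_r$ has degree at most three in each vector $\xi$. Therefore, $E(\phi^2)\ge0$ for every polynomial $\phi(x)$ of degree at most $\rho+3$.

Call a polynomial $\pi(x)$ *simple* if it has degree at most three and takes only the values $0$ and $1$ after the substitution. For such $\pi$ and $\deg\phi\le\rho$, we have $E(\pi\phi^2)=E((\pi\phi)^2)\ge0$. To prove that $E$ is feasible, it suffices to write the slack of each inequality of $Q$, after the substitution, as a sum of simple polynomials.

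*The inequalities.* If $r$ and $s$ block each other, then $x_rx_s=0$ identically. The slacks of the bounds, of (2) and of (3) are therefore simple.

Next, every cycle $C$ has distinct arcs $s,s'\in R_C$ with $x_sx_{s'}=0$ identically. Indeed, either one of its arcs is unmarked, or its disks form a cycle of $\Gamma$ and so include a 2-cycle. The slack of (1) is then

$$\Sigma_C=(1-x_s-x_{s'})+\sum_{r\in R_C\setminus\{s,s'\}}(1-x_r),$$

and the slack of (4) is

$$(1-x(K))\,\Sigma_C+\sum_{r\in K}\ \sum_{r'\in R_C\setminus B_C^r}x_r(1-x_{r'}).$$

Both are sums of simple polynomials.

For (5), put $w_r=1-x_r-x(K_r)$ for $r\in R_C$. These functions take values in $\{0,1\}$, and the slack is $\sum_{r\in R_C}w_r-1$. Since $x_sx_{s'}=0$,

$$1=w_s+\sum_{r\in K_s}x_r+x_sw_{s'}+\sum_{r\in K_{s'}}x_sx_r.$$

For each term $\pi$ on the right, there is an arc $s(\pi)\in R_C$ such that $\pi=1$ forces $w_{s(\pi)}=1$. This arc is $s$, or $s'$, or an arc $s^*$ blocked by $r$ with $K_{s^*}=\emptyset$. The slack thus equals $\sum_\pi\sum_{r\in R_C\setminus\{s(\pi)\}}\pi w_r$, which is a sum of simple polynomials.

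*The value.* We have $E(y_f)\ge0$ for every $f$, and $\sum_fE(y_f)=(\beta T)^LM$. The value of $E$ is therefore at least $(\beta T/A)^LM$. By Theorem 4, its ratio to $\mathrm{OPT}$ is at least $(1+\delta)^{L/2}$ once $L$ is sufficiently large in terms of $\rho$. Since $n\le\rho^{c'L}$ for an absolute constant $c'$, the theorem follows. □

## 6. Extended formulations

The formulations of [2,3] use auxiliary variables, and one may hope that a better choice of them describes $P$ exactly. The *extension complexity* $\mathrm{xc}(P)$ is the least number of inequalities in a linear system whose solution set projects onto $P$. It does not increase when we pass to a face or to an affine image. Following the method of [10], we reduce from the correlation polytope

$$\mathrm{COR}(m)=\operatorname{conv}\{\xi\xi^{\mathsf T}:\xi\in\{0,1\}^m\}.$$

**Theorem 10** (Kaibel and Weltge [11])**.** $\mathrm{xc}(\mathrm{COR}(m))\ge(3/2)^m$.

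The disks in the next result have unrestricted radii.

**Theorem 11.** *Every set of $n$ disks satisfies $\mathrm{xc}(P)\le n2^{n-1}+2|R|$. For every $m\ge1$, some set of $7m$ disks satisfies $\mathrm{xc}(P)\ge(3/2)^m$. This lower bound also holds for the polytope of physically realizable drawings.*

**Proof.** *Upper bound.* Stacking drawings correspond to paths from $\emptyset$ to $S$ in the lattice of subsets of $S$. The step from $Z$ to $Z\cup\{i\}$ makes visible the arcs $r$ with $d_r=i$ and $S_r\cap Z=\emptyset$. Take a non-negative unit flow on these $n2^{n-1}$ steps, and require each $x_r$ to lie between zero and the flow on the steps that make $r$ visible. Flows decompose into paths and $P$ is down-monotone, so this system projects onto $P$.

*Lower bound.* Let $u_1,u_2,u_3$ be unit vectors at angles of $120^\circ$. For $z\in\{1,2,3\}$ and $1\le i\le m$, place pairwise disjoint small disks $O_{z,i}$ centered on the unit circle, with $O_{z,i}$ within $10^\circ$ of the direction $u_z$.

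Add $2m$ pairs of large disks, $\Pi_1,\dots,\Pi_m$ and $\Pi'_1,\dots,\Pi'_m$. Each pair consists of a disk centered at the origin and a slight translate of it, in direction $u_1$ for $\Pi_j$ and $u_3$ for $\Pi'_j$. Give the pairs distinct radii close to $1$, and make the translations so short that circles of different pairs are disjoint. Every large circle then crosses every small disk, and $O_{z,i}$ has an arc $a(z,i)$ inside all large disks.

Within $O_{z,i}$, one circle of $\Pi_j$ runs inside its partner. Call this arc $b(z,i,j)$. It belongs to the centered disk exactly when $z=1$. Define $b'(z,i,j)$ in the same way for $\Pi'_j$; it belongs to the centered disk exactly when $z=3$. The arc $a(z,i)$ blocks both $b(z,i,j)$ and $b'(z,i,j)$. Two of the named arcs on different disks of one pair also block each other.

For each $i$, consecutive arcs in the sequence

$$a(1,i),\ b(1,i,i),\ b(2,i,i),\ a(2,i),\ b'(2,i,i),\ b'(3,i,i),\ a(3,i)$$

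block each other. Requiring consecutive variables to sum to $1$ defines a face of either polytope. At a vertex of this face, the values along the sequence are $1-\xi_i,\xi_i,\dots,1-\xi_i$ for some $\xi_i\in\{0,1\}$. The blocking relations give, for all $i$ and $j$,

$$x_{b(1,i,j)}\le\xi_i\xi_j,\qquad x_{b(2,i,j)}\le(1-\xi_i)(1-\xi_j),\qquad x_{b(3,i,j)}\le\xi_i(1-\xi_j).\tag{13}$$

Hence $x_{b(1,i,j)}+x_{b(2,i,j)}+x_{b(3,i,j)}+x_{b(3,j,i)}\le1$ is valid on the face. Let $F$ be the subface on which all these inequalities are tight. Every vertex of $F$ satisfies $x_{b(1,i,j)}=\xi_i\xi_j$.

Conversely, given $\xi\in\{0,1\}^m$, stack the disks as follows.

1. For each $i$, put $O_{2,i}$ on top if $\xi_i=1$, and put $O_{1,i}$ and $O_{3,i}$ on top otherwise.
2. Continue with the pairs by increasing radius. In $\Pi_j$ and $\Pi'_j$, the centered disk comes first exactly when $\xi_j=1$.
3. Finish with the remaining small disks.

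This drawing has the prescribed values along each sequence and attains equality throughout (13), so it lies in $F$. The coordinates $x_{b(1,i,j)}$ thus project $F$ onto $\mathrm{COR}(m)$, and Theorem 10 applies. □

## 7. Conclusion

The small gaps observed for the arc model cannot be turned into a subpolynomial worst-case guarantee, even for disks of nearly equal radii. This remains true for the larger families of cuts defining $Q_k$ with $k$ fixed, for every fixed level of the two hierarchies, and for branching trees of polynomial size. Our gap instances are far larger and denser than practical maps, so they do not conflict with the experiments in [4].

We have not optimized the exponents, and the exact order of the gap of $Q$ is not determined here. It would also be interesting to extend Theorem 7 to branching on general disjunctions, as studied in [9].

## References

[1] S. Cabello, H. Haverkort, M. van Kreveld, B. Speckmann, Algorithmic aspects of proportional symbol maps, Algorithmica 58 (2010) 543–565.

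[2] G. Kunigami, P.J. de Rezende, C.C. de Souza, T. Yunes, Optimizing the layout of proportional symbol maps: Polyhedra and computation, INFORMS J. Comput. 26 (2014) 199–207.

[3] G. Kunigami, P.J. de Rezende, C.C. de Souza, T. Yunes, Generating optimal drawings of physically realizable symbol maps with integer programming, Vis. Comput. 28 (2012) 1015–1026.

[4] R.G. Cano, C.C. de Souza, P.J. de Rezende, T. Yunes, Arc-based integer programming formulations for three variants of proportional symbol maps, Discrete Optim. 18 (2015) 87–110.

[5] G. Nivasch, J. Pach, G. Tardos, The visible perimeter of an arrangement of disks, Comput. Geom. 47 (2014) 42–51.

[6] H.D. Sherali, W.P. Adams, A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems, SIAM J. Discrete Math. 3 (1990) 411–430.

[7] J.B. Lasserre, An explicit equivalent positive semidefinite program for nonlinear 0-1 programs, SIAM J. Optim. 12 (2002) 756–769.

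[8] M. Tulsiani, CSP gaps and reductions in the Lasserre hierarchy, in: Proc. 41st STOC, 2009, pp. 303–312.

[9] S.S. Dey, Y. Dubey, M. Molinaro, Lower bounds on the size of general branch-and-bound trees, Math. Program. 198 (2023) 539–559.

[10] S. Fiorini, S. Massar, S. Pokutta, H.R. Tiwary, R. de Wolf, Exponential lower bounds for polytopes in combinatorial optimization, J. ACM 62 (2015), Article 17.

[11] V. Kaibel, S. Weltge, A short proof that the extension complexity of the correlation polytope grows exponentially, Discrete Comput. Geom. 53 (2015) 397–401.

[12] U. Feige, Randomized graph products, chromatic numbers, and the Lovász ϑ-function, Combinatorica 17 (1997) 79–90.

[13] D. Grigoriev, Linear lower bound on degrees of Positivstellensatz calculus proofs for the parity, Theoret. Comput. Sci. 259 (2001) 613–622.

[14] G. Schoenebeck, Linear level Lasserre lower bounds for certain k-CSPs, in: Proc. 49th FOCS, 2008, pp. 593–602.

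[15] U. Feige, S. Goldwasser, L. Lovász, S. Safra, M. Szegedy, Interactive proofs and the hardness of approximating cliques, J. ACM 43 (1996) 268–292.

[16] S. Poljak, A note on stable sets and colorings of graphs, Comment. Math. Univ. Carolin. 15 (1974) 307–309.
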